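# A NEARLY LINEAR TIME METHOD FOR SEMI-INFINITE PROGRAMMING OVER UNIVARIATE POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear semi-infinite programs whose unknown is a polynomial of degree less than $n$ in one variable. The polynomial is constrained pointwise, and has prescribed bounds, on $m$ subintervals or points of $[0,1]$. On each of them the data are polynomials of degree at most $d$. We give a deterministic algorithm that reaches objective error and constraint violation $\varepsilon$, relative to the bounds and over the whole index set, in $(n+m)\,(d+\log(2nm/(\Delta\varepsilon)))^{O(1)}$ exact real operations. Here $\Delta$ is the smallest gap between distinct endpoints. The count depends neither on the bounds nor on the conditioning of the constraints. For piecewise polynomial targets, best weighted uniform approximations, best one-sided $L_1$ approximations and minimax filters can therefore be computed to high accuracy in time nearly linear in the degree.

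## 1. Introduction

Polynomial approximation is the model problem of linear semi-infinite programming (LSIP); see [15]. Best uniform approximation, one-sided approximation and the design of linear phase filters all ask for a polynomial that satisfies a linear inequality at every point of a subset of the line. They are usually solved by exchange methods ([22, 24]). The ladder method of Liu and Ding [18] belongs to this family, and its three test problems are one-sided approximations by polynomials, sine series and cosine series.

The experiments in [18] show two difficulties as the number $n$ of coefficients grows. The first is the amount of work. For $n=200$ the method takes 521 and 766 exchanges on the two series problems, and every exchange involves a global search and a dense linear system. The second is conditioning, since a usable initial set of $n$ index points becomes hard to find.

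Methods with proven bounds also scale poorly. Semidefinite formulations ([20, 23, 25]) take $O(\sqrt n\log(1/\varepsilon))$ interior point iterations, which cost $O(n^3)$ each in [25]. Even iterations of linear cost would give only $n^{3/2}$. General linear programming solvers, applied on a grid, have bounds no better than that of matrix multiplication ([9]). Sampling methods for Vandermonde regression ([2, 19]) are nearly linear in the number of points, but not in the degree. To our knowledge, no bound that is nearly linear in $n$ and polylogarithmic in $1/\varepsilon$ was known, even for uniform approximation on one interval.

In this paper we prove such a bound, for arbitrary finite unions of intervals and points and arbitrary piecewise constant weights. The method has three parts.

1. An exchange procedure finds $n$ index points at which weighted interpolation is polynomially well conditioned. Its global searches have polylogarithmic amortized cost.
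2. In the Lagrange basis at these points, the dense semi-infinite system is replaced by a chain of small convex constraints, each linked only to its neighbors.
3. A path following method solves the chain problem, and visits a constraint only when it has changed noticeably.

Several known ideas are used. The first part starts from Leja points ([17]; see also [1, 6]) and improves a determinant by exchanges, as in [13]. Its search combines multipole expansions [12] with a tournament in the spirit of [3]. The second part uses fast summation on the line ([4, 11, 26]). Writing fast summation as a sparse system was proposed for linear equations in [8]. The third part is a version of the robust central path method of [7, 9, 16]. Dong, Lee and Ye [10] made that method run in nearly linear randomized time on programs of small treewidth, and Gu and Song [14] treated matrix blocks. We give a short deterministic version for chains. The main new steps are the first part and the reduction that it makes possible.

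We write $|\cdot|$ for the maximum norm of a vector and for the length of an interval. Vector inequalities are componentwise. The mean of a function over a single point is its value there. An *operation* is an exact arithmetic operation or comparison of real numbers, an integer part, or an evaluation of $\sqrt{\ }$, $\exp$, $\log$ or $\cos$.

Let $I_1,\dots,I_m\subset[0,1]$ be closed intervals, possibly single points, with $\max I_i\le\min I_{i+1}$. Let $T$ be their union, and let $W_1,\dots,W_m$ be arbitrary positive numbers. The unknowns are a vector $p(t)$ of real polynomials of degree less than $n$ and a real vector $y$.

**Problem P.**

$$\min\quad F(p,y)=c_0y+\sum_{i=1}^m \operatorname*{mean}_{t\in I_i}\ c_i(t)\frac{p(t)}{W_i}$$

$$\text{s. t.}\quad A_i(t)\frac{p(t)}{W_i}+E_i(t)y\le b_i(t)\quad\text{for } t\in I_i,\ i=1,\dots,m, \tag{1}$$

$$\frac{|p(t)|}{W_i}\le 1\quad\text{for } t\in I_i,\ i=1,\dots,m,\qquad |y|\le1. \tag{2}$$

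**Assumption 1.** The matrices $A_i,E_i$, the columns $b_i$ and the rows $c_0,c_i$ have at most $d$ rows and $d$ columns, where $d\ge1$. The entries of $A_i,E_i,b_i,c_i$ are polynomials of degree at most $d$, bounded by $1$ in absolute value on $I_i$. Also $|c_0|\le1$.

**Assumption 2.** The set $T$ has at least $n$ points. Distinct endpoints of the intervals differ by at least $\Delta\in(0,1]$.

If $T$ has fewer than $n$ points, $n$ can be lowered without changing the attainable values of $p$ on $T$. No Slater point is assumed. For $0<\varepsilon\le1$ we put

$$L=d+\log\frac{2nm}{\Delta\varepsilon}.$$

Our main result, Theorem 3.4, solves problem P to accuracy $\varepsilon$ in $(n+m)L^{O(1)}$ operations. All implied constants are absolute. Since the input has at least $m$ numbers and the output at least $n$, this is optimal up to the power of $L$.

Section 2 constructs the interpolation points. Section 3 develops the algorithm and ends with the main theorem. Section 4 applies it to approximation problems, including the three test problems of [18], and Section 5 is a summary.

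## 2. An interpolation result

A polynomial bounded by $1$ on two fixed disjoint intervals can be exponentially large in $n$ between them, and the numbers $W_i$ may differ by arbitrary factors. The basis must therefore be adapted to the problem. Put $W(t)=\min\{W_i: t\in I_i\}$. For distinct nodes $t_1,\dots,t_n\in T$, let

$$\omega(t)=\prod_{j=1}^n(t-t_j),\qquad \ell_j(t)=\frac{\omega(t)}{\omega'(t_j)(t-t_j)}.$$

**Definition 2.1.** The nodes are *$\Lambda$-stable* if $|\ell_j(t)|\,W(t_j)\le\Lambda W_i$ for all $i$, all $j$ and all $t\in I_i$.

Let $h=\Delta/(8n^2)$ and $B=\lceil\log_2(2/h)\rceil$. Let $\Gamma$ consist of the endpoints of the $I_i$, together with those multiples of $h$ in $T$ whose distance from every endpoint is at least $h$. This grid is never listed. Its points are at least $h$ apart, and each point of $I_i$ is within $2h$ of $\Gamma\cap I_i$. For a polynomial $f$ of degree less than $n$, Markov's inequality $\max_I|f'|\le 2n^2\max_I|f|/|I|$ therefore gives

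$$\max_{I_i}|f|\le2\max_{\Gamma\cap I_i}|f|. \tag{3}$$

In particular, $\Gamma$ has at least $n$ points. For $S\subset\Gamma$ and $t\in\Gamma$, define

$$V(t)=\sum_{s\in S\setminus\{t\}}\log|t-s|-\log W(t).$$

Every change of $S$ changes $V$ almost everywhere on $\Gamma$. The next lemma shows that its extrema can nevertheless be followed cheaply.

**Lemma 2.2.** *Let $S$ start empty and undergo $U$ insertions and deletions, with $|S|\le n$ throughout. Using $(m+U)L^{O(1)}$ operations in total, we can maintain:*

*(a) a procedure that evaluates $V$ at any point of $\Gamma$ with error at most $1$, in $L^{O(1)}$ operations;*

*(b) points $t^+\in\Gamma\setminus S$ and $t^-\in S$, whenever these sets are non-empty, such that*

$$V(t^+)\ge\max_{\Gamma\setminus S}V-4(B+1),\qquad V(t^-)\le\min_SV+4(B+1).$$

**Proof.** Consider the binary tree of half-open dyadic intervals with root $[0,2)$ and leaves of length $2^{-B}$. Only the intervals that are visited are stored. Call an interval $Q$ *far* from $s\in\Gamma$ if $\operatorname{dist}(s,Q)\ge|Q|$, and *near* $s$ otherwise. At most three intervals of each length are near $s$, so there are $O(B)$ maximal far intervals. A leaf near $s$ contains no point of $\Gamma\setminus\{s\}$. Hence the maximal far intervals partition $\Gamma\setminus\{s\}$.

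(a) For an interval $Q$ with midpoint $c$, store the sums $\sum_{t\in S\cap Q}(t-c)^k$ for $0\le k\le B$. If $Q$ is far from $s$ and $t\in Q$, then

$$\log|s-t|=\log|s-c|-\sum_{k\ge1}\frac1k\Big(\frac{t-c}{s-c}\Big)^k,\qquad \Big|\frac{t-c}{s-c}\Big|\le\frac13 .$$

Truncating at $k=B$ and summing over the maximal far intervals gives $V(s)$ with error at most $n3^{-B}\le1$. An update of $S$ changes $O(B^2)$ stored sums.

(b) We treat $t^+$. The construction for $t^-$ is the same, with $S$ in place of $\Gamma\setminus S$ and $-V$ in place of $V$.

Each interval that meets $\Gamma\setminus S$ has a *champion*. The champion of a leaf is its only point of $\Gamma\setminus S$. To *refresh* any other interval, we compare the champions of its children by (a) and keep the one with the larger computed value. Initially the champion of $Q$ is the leftmost minimizer of $W$ on $\Gamma\cap Q$. It is found when needed by a range minimum query on $W_1,\dots,W_m$.

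Intervals also hold *tokens*, initially none. When $s$ is inserted or deleted, we update the sums in (a) and do the following.

- Place one token on each maximal interval far from $s$.
- While an interval holds at least two tokens, remove two and pass one to each child. A leaf discards them.
- Refresh, from the bottom up, the intervals near $s$, the intervals that passed tokens, and all their ancestors.

An update creates $O(B)$ tokens, and each token moves down at most $B+2$ times. This proves the operation count.

Fix an interval $Q$ that is not a leaf, and consider the updates since its last refresh, or since the start if there was none. During this period the champions of its children did not change, $Q$ passed no tokens, and $Q$ was far from each updated point $s$. Each update placed exactly one token on an interval $Q'\supseteq Q$. As $Q'$ is far from $s$, the update changed $V(t)-V(t')$ by at most $|Q|/|Q'|$ for $t,t'\in\Gamma\cap Q$. It raised the quantity

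$$\sum_{Q'\supseteq Q}\frac{|Q|}{|Q'|}\cdot(\text{number of tokens on }Q')$$

by exactly $|Q|/|Q'|$. This quantity does not change when a proper ancestor of $Q$ passes tokens, and it lies in $[0,2)$ after every update. So $V(t)-V(t')$ changed by less than $2$ during the whole period.

The comparison at the last refresh erred by at most $2$. Hence the value at the champion of $Q$ is within $4$ of the larger of the values at its children's champions. Summing over the $B+1$ levels proves (b). ∎

**Theorem 2.3.** *Under Assumption 2, one can find $\Lambda$-stable nodes in $\Gamma$, with $\Lambda=2e^{8B+13}/h=(2n/\Delta)^{O(1)}$, in $(n+m)L^{O(1)}$ operations.*

**Proof.** Start from $S=\emptyset$ and insert the current point $t^+$, $n$ times. Call the result $S_0$. Then, as long as $S\ne\Gamma$ and the computed value of $V(t^+)-V(t^-)$ is at least $3$, exchange $t^-$ for $t^+$.

To count the exchanges, let

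$$\mathcal D(S)=\prod_{\substack{s,s'\in S\\ s<s'}}(s'-s)\Big/\prod_{s\in S}W(s).$$

Inserting a point $t$ multiplies $\mathcal D$ by $e^{V(t)}$. An exchange multiplies it by $e^{V(t^+)-V(t^-)}/|t^+-t^-|\ge e$.

For $0\le k<n$, let $\omega_k$ be the monic polynomial whose zeros are the first $k$ inserted points. Let $f_k$ be the factor by which the next insertion multiplied $\mathcal D$. Lemma 2.2 gives $|\omega_k|/W\le e^{4(B+1)}f_k$ on $\Gamma$. By the Vandermonde formula, every $S\subset\Gamma$ with $n$ points satisfies

$$\mathcal D(S)=\Big|\det\big(\omega_k(s)/W(s)\big)_{s\in S,\ 0\le k<n}\Big|\le n!\,e^{4(B+1)n}\prod_kf_k=n!\,e^{4(B+1)n}\,\mathcal D(S_0).$$

There are therefore $O(nB)$ exchanges, and Lemma 2.2 gives the operation count.

Let $t_1,\dots,t_n$ be the final points. For $t\in\Gamma\setminus S$ we have $V(t)-V(t_j)\le 5+8(B+1)$, and hence

$$\frac{|\ell_j(t)|\,W(t_j)}{W(t)}=\frac{e^{V(t)-V(t_j)}}{|t-t_j|}\le\frac{e^{8B+13}}h .$$

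For $t\in S$ the left side is $0$ or $1$. Since $W\le W_i$ on $I_i$, inequality (3) completes the proof. ∎

## 3. Algorithm

Fix the nodes of Theorem 2.3. We parametrize the unknown by

$$p_\xi=\sum_{j=1}^n\xi_jW(t_j)\ell_j,\qquad\text{so that }\ \xi_j=p_\xi(t_j)/W(t_j).$$

Every feasible $p$ has $|\xi|\le1$. Conversely, $|\xi|\le1$ implies $|p_\xi|\le n\Lambda W_i$ on $I_i$. From now on the bounds $\pm p/W_i\le1$ are included among the rows of (1), which then has at most $3d$ rows. We put

$$\Theta=(m+1)d,\qquad \delta=\frac{\varepsilon^2}{32\,\Theta d}.$$

### 3.1. A chain problem

We first cut $T$ into pieces on which $p_\xi$ is close to a polynomial of low degree. Let

$$\rho(t)=\sum_{j=1}^n\frac1{|t-t_j|+h}.$$

Counting the nodes in dyadic ranges of $|t-t_j|+h$ by binary search gives an estimate $\tilde\rho(t)\in[\rho(t),2\rho(t)]$ in $L^{O(1)}$ operations. Cut each $I_i$ at the nodes in its interior. Then bisect any resulting interval $J$, with midpoint $c$, as long as $|J|\tilde\rho(c)>1/4$. The final intervals, including the one-point intervals $I_i$, are called *pieces*.

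Choose an integer $D=O(L)$ with $1200\,n\Lambda3^{-D}\le\delta/2$. The *samples* of a piece of positive length are its $D$ Chebyshev points of the first kind. A one-point piece is its own sample.

Put $\delta_1=\delta/(2n\Lambda D)$ and $h_1=h/(64nD^2)$. By [4] there is an exponential sum

$$G(x)=\sum_{l=1}^KG_le^{-\mu_lx},\quad \mu_l>0,\qquad |xG(x)-1|\le\delta_1\ \text{ for } h_1\le x\le1, \tag{4}$$

with $K=O(\log^2(1/(\delta_1h_1)))=O(L^2)$. Explicitly, apply the trapezoidal rule with step $a=1/\log(1/(\delta_1h_1))$ to $1/x=\int_{\mathbb R}\exp(u-xe^u)\,du$, and keep the terms with $|u|\le2/a$.

For a sample $s$ that is not a node, define

$$\tilde p(s)=\omega(s)\sum_{j=1}^n\frac{W(t_j)\,\xi_j}{\omega'(t_j)}\operatorname{sgn}(s-t_j)\,G(|s-t_j|). \tag{5}$$

If $s=t_j$, define $\tilde p(s)=W(t_j)\xi_j$. For a piece $J$ of $I_i$, let $\pi_J$ be the polynomial of least degree that interpolates $\tilde p/W_i$ at the samples of $J$. It depends linearly on $\xi$.

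**Lemma 3.1.** *There are $O(m+nL)$ pieces. If $|\xi|\le1$, then $|\pi_J-p_\xi/W_i|\le\delta$ on every piece $J$ of $I_i$.*

**Proof.** Suppose that an interval $J'$ with midpoint $c$ was bisected. The numbers $x_j=|J'|/(|c-t_j|+h)$ then have sum greater than $1/8$. The integral of $\rho$ over either half of $J'$ is at least

$$\frac12\sum_j\frac{x_j}{1+x_j}\ge\frac12\cdot\frac{\sum_jx_j}{1+\sum_jx_j}\ge\frac1{18}.$$

As $\int_0^1\rho\le2n\log(1+1/h)$, only $O(nL)$ pieces arise from bisection. There are at most $m+n$ others.

Since $\rho\le n/h$, a piece of positive length has length at least $h/(16n)$. Its samples are at least $|J|/(4D^2)\ge h_1$ from its ends. Thus every sample that is not a node is at least $h_1$ from all nodes. By (4) and stability,

$$|\tilde p(s)-p_\xi(s)|\le\delta_1n\Lambda W_i \tag{6}$$

at all samples of pieces of $I_i$. This settles the one-point pieces.

Let $J$ have positive length and midpoint $c$, and let $\zeta$ be complex with $|\zeta-c|\le4|J|$. Then

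$$\frac{|\zeta-t_j|}{|c-t_j|}\le1+\frac{4|J|}{|c-t_j|}.$$

The right side is at most $9$, because no node is interior to $J$. At most two nodes have $|c-t_j|<h$. The product of the right sides over the other nodes is at most $\exp(8|J|\rho(c))\le e^2$. Hence $|\ell_j(\zeta)|\le600|\ell_j(c)|$ for all $j$, and $|p_\xi(\zeta)|\le600\,n\Lambda W_i$.

By Hermite's remainder formula on the circle $|\zeta-c|=4|J|$, the interpolant of $p_\xi/W_i$ at the samples has error at most $1200\,n\Lambda3^{-D}\le\delta/2$ on $J$. The Lebesgue constant of the samples is at most $D$. So (6) adds at most $D\delta_1n\Lambda=\delta/2$. ∎

Let $\tilde F(\xi,y)$ be obtained from $F$ by replacing $p/W_i$ with $\pi_J$ on each piece. We introduce an artificial variable $z$, and put $N=d+D$ and $z_0=3(N+1)$.

**Problem $\tilde{\mathrm P}$.**

$$\min\quad \tilde F(\xi,y)+\frac{8\Theta}{\varepsilon}z$$

$$\text{s. t.}\quad b_i(t)+z\mathbf 1-A_i(t)\pi_J(t)-E_i(t)y\ge0\quad\text{on each piece $J$ of each $I_i$}, \tag{7}$$

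$$|\xi|\le1,\qquad|y|\le1,\qquad0\le z\le2z_0 .$$

We now add variables so that only neighboring pieces interact. List the nodes and the pieces together from left to right as *stages* $[\alpha_k,\beta_k]$, $k=1,\dots,M$, with $\beta_k\le\alpha_{k+1}$. A node is listed before any one-point piece that coincides with it. We have $2\le M=O(m+nL)$.

Each stage has its own copies of $y$ and $z$, equal to those of the previous stage. It also has a vector $\xi^k$. If stage $k$ is the node $t_j$, this vector is $\xi_j$. Otherwise we impose $\xi^k=\xi^{k-1}$, with $\xi^0=0$.

Let $\kappa=\max_jW(t_j)/|\omega'(t_j)|$. Put $\kappa_k=W(t_j)/(\kappa\,\omega'(t_j))$ if stage $k$ is the node $t_j$, and $\kappa_k=0$ otherwise. For $l=1,\dots,K$, stage $k$ has vectors $u_{k,l}$ and $v_{k,l}$ subject to

$$u_{k,l}=e^{-\mu_l(\alpha_k-\alpha_{k-1})}u_{k-1,l}+\kappa_k\xi^k,\qquad v_{k,l}=e^{-\mu_l(\beta_{k+1}-\beta_k)}v_{k+1,l}+\kappa_k\xi^k,$$

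where terms with index $0$ or $M+1$ are omitted. If stage $k$ is a piece and $s$ is one of its samples, not a node, then (5) becomes

$$\tilde p(s)=\kappa\,\omega(s)\sum_{l=1}^KG_l\Big(e^{-\mu_l(s-\alpha_k)}u_{k,l}-e^{-\mu_l(\beta_k-s)}v_{k,l}\Big).$$

If $s$ is a node, then $\tilde p(s)=W(s)\xi^k$. We make the values $\tilde p(s)/W_i$ variables of stage $k$, defined by these equations.

It remains to express (7) finitely. Parametrize $J$ affinely by $\cos\vartheta\in[-1,1]$. A row of (7) becomes a cosine polynomial $\psi(\vartheta)$ of degree at most $2N$. By the Fejér–Riesz theorem, $\psi\ge0$ if and only if

$$\psi(\vartheta)=\sum_{j,l=0}^NX_{jl}\cos j\vartheta\cos l\vartheta+\sum_{j,l=1}^NY_{jl}\sin j\vartheta\sin l\vartheta \tag{8}$$

for some positive semidefinite matrices $X$ and $Y$; compare [20]. We add one such pair to the stage for each row. Comparing coefficients in (8) gives linear equations within the stage.

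For $\xi,y,z$ in their boxes, we have $|u_{k,l}|,|v_{k,l}|\le n$ and $|\pi_J|\le n\Lambda+1$. Averaging (8) over $\vartheta$ then gives

$$\operatorname{tr}X+\operatorname{tr}Y\le2\max\psi\le R_0:=2\big(1+2z_0+d(n\Lambda+2)\big).$$

So these bounds on $u$, $v$ and the sample values, and the bounds $0\preceq X,Y\preceq R_0I$, can be imposed without changing the problem.

Collect the variables of stage $k$ in a vector $x_k$, with the Frobenius inner product on matrices. Problem $\tilde{\mathrm P}$ now reads

$$\min\ \langle\tilde c,x\rangle\quad\text{s. t.}\quad x_k\in C_k\ \text{ for all }k,\quad\text{linear equations in }(x_k,x_{k+1})\ \text{ for }k<M. \tag{9}$$

Each $C_k$ is a product of real intervals and matrix intervals, of dimension $L^{O(1)}$. The diameters of the $C_k$ and the Euclidean norms of the $\tilde c_k$ are at most an explicit number $R\ge1$ with $\log R=O(L)$.

A polynomial of degree at most $q$ can be formed from its zeros, evaluated at $q$ points, or recovered by interpolation in $q(\log 2q)^{O(1)}$ operations ([5]). This supplies the numbers $\omega(s)$ and $\omega'(t_j)$. Hence (9) is constructed in $ML^{O(1)}$ operations.

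### 3.2. Artificial initial point

Take $\xi=0$, $y=0$ and $z=z_0$. Then $u$, $v$ and the sample values vanish. A row of (7) becomes $\psi=z_0+\sum_{j=0}^N\hat b_j\cos j\vartheta$, where $\|\hat b\|_2\le\sqrt2$ by Parseval's identity. Equation (8) holds with

$$X=3I+\tfrac12\big(\mathbf e\,\hat b^T+\hat b\,\mathbf e^T\big),\qquad Y=3I,$$

where $\mathbf e$ is the unit vector with index $0$. This gives a feasible point $x^0$ of (9) such that each $C_k$ contains the Euclidean unit ball about $x_k^0$. The equations of (9) take the form $x\in x^0+\mathcal N$ for a linear subspace $\mathcal N$.

### 3.3. Path following

Let $\phi_k$ be the sum of the usual logarithmic and log-determinant barriers of the inequalities defining $C_k$. It is a $\nu$-self-concordant barrier, with a common $\nu=L^{O(1)}$, $\nu\ge1$. We write $\|\cdot\|_x$ for the norm given by its Hessian at $x$, and $\|\cdot\|^*_x$ for the dual norm.

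We use the following facts from [21, Chapter 4]. Let $\phi$ be such a barrier for $C$, let $x\in\operatorname{int}C$, and let $a=\|x'-x\|_x$.

- **(F1)** If $a<1$, then $x'\in\operatorname{int}C$ and $(1-a)^2\nabla^2\phi(x)\preceq\nabla^2\phi(x')\preceq(1-a)^{-2}\nabla^2\phi(x)$.
- **(F2)** $\|\nabla\phi(x)\|^*_x\le\sqrt\nu$, and $\langle\nabla\phi(x),x'-x\rangle\le\nu$ for $x'\in C$.
- **(F3)** $\langle\nabla\phi(x')-\nabla\phi(x),x'-x\rangle\ge a^2/(1+a)$ for $x'\in\operatorname{int}C$.

A *state* for a cost vector $f$ is a triple $(x,s,\tau)$ with

$$x\in x^0+\mathcal N,\qquad x_k\in\operatorname{int}C_k,\qquad\tau>0,\qquad s+\tau f\perp\mathcal N.$$

Put $\lambda=100\log(2M)$ and $\eta=1/(50\lambda)<1/6000$. The distance from the central path is measured by

$$e_k=s_k-\nabla\phi_k(x_k),\qquad\gamma_k=\|e_k\|^*_{x_k},\qquad\Psi=\sum_ke^{\lambda\gamma_k}.$$

Steps are computed from *records* $(\bar x_k,\bar s_k)$, which are earlier values of $(x_k,s_k)$ that satisfy

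$$\|x_k-\bar x_k\|_{\bar x_k}\le\eta,\qquad\|s_k-\bar s_k\|^*_{\bar x_k}\le\eta. \tag{10}$$

Define $\bar e_k$ and $\bar\gamma_k$ from the records in the same way. Let $H_k=\nabla^2\phi_k(\bar x_k)$ and $w_k=e^{\lambda\bar\gamma_k}$. Let $g_k=w_k\bar e_k/\bar\gamma_k$ if $\bar\gamma_k\ge0.01$, and $g_k=0$ otherwise.

Put $\theta=\eta/(2\|w\|_2)$, and choose $\dot\tau$ with $|\dot\tau|\le\eta\tau/(4\sqrt{M\nu})$. A *step* adds $(\dot x,\dot s,\dot\tau)$ to the state, where

$$\dot x=\operatorname*{arg\,min}_{\dot x\in\mathcal N}\sum_k\Big(\tfrac12\langle H_k\dot x_k,\dot x_k\rangle+\langle\dot\tau f_k-\theta g_k,\dot x_k\rangle\Big),\qquad\dot s_k=H_k\dot x_k-\theta g_k. \tag{11}$$

**Lemma 3.2.** *Suppose that $\Psi\le(2M)^3$ and that (10) holds. Then a step produces a state whose potential satisfies $\Psi'\le\max\{\Psi,(2M)^2\}$. Moreover,*

$$\sum_k\big(\|\dot x_k\|^2_{\bar x_k}+\|\dot s_k\|^{*2}_{\bar x_k}\big)\le4\eta^2. \tag{12}$$

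**Proof.** Primes on $e_k$, $\gamma_k$ and $\Psi$ denote values after the step. The hypothesis gives $\gamma_k\le0.03$. By (F1), (F2) and (10),

$$\|s_k\|^*_{\bar x_k}\le2\sqrt\nu,\qquad\|e_k-\bar e_k\|^*_{\bar x_k}\le3\eta,\qquad\|e_k-\bar e_k\|^*_{x_k}\le4\eta,\qquad|\gamma_k-\bar\gamma_k|\le4\eta.$$

Put $a_k=\|\dot x_k\|_{\bar x_k}$ and $r_k=\theta\|g_k\|^*_{\bar x_k}$, so that $\|r\|_2\le\eta/2$. Optimality in (11) says that $\dot s+\dot\tau f\perp\mathcal N$. Since also $s+\tau f\perp\mathcal N$,

$$\|a\|_2^2=\big\langle\theta g+(\dot\tau/\tau)s,\ \dot x\big\rangle\le\eta\|a\|_2 .$$

Hence $\|a\|_2\le\eta$. This gives (12), and by (F1) the new triple is a state.

We claim that

$$\gamma'_k\le\gamma_k-\frac{r_k}2+\frac{a_k}{16}. \tag{13}$$

If $g_k\ne0$, then $\theta g_k=\sigma\bar e_k$ with $\sigma=r_k/\bar\gamma_k\le1$. Writing $e_k-\sigma\bar e_k=(1-\sigma)e_k+\sigma(e_k-\bar e_k)$, we get

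$$\|e_k-\theta g_k\|^*_{x_k}\le\gamma_k-\sigma(\bar\gamma_k-8\eta)\le\gamma_k-r_k/2 .$$

The resulting bound also holds if $g_k=0$. Next,

$$e'_k=e_k-\theta g_k+\int_0^1\big(H_k-\nabla^2\phi_k(x_k+t\dot x_k)\big)\dot x_k\,dt .$$

The segment of integration is within $2\eta$ of $\bar x_k$ in the norm at $\bar x_k$. By (F1), the integral has dual norm at most $6\eta a_k$ at $x_k$. Moving from $x_k$ to $x_k+\dot x_k$ multiplies dual norms by at most $1+2a_k$. Therefore

$$\gamma_k'\le\gamma_k-r_k/2+(2\gamma_k+7\eta)a_k,$$

and (13) follows.

The ratio $e^{\lambda\gamma_k}/w_k$ lies in $[0.9,1.1]$, because $4\lambda\eta=0.08$. We consider two cases.

**Case 1.** $\|w\|_2^2<8M^3$. Then $\Psi\le1.1\sqrt M\|w\|_2\le3.2M^2$, and (13) gives $\Psi'\le e^{\lambda\eta}\Psi\le4M^2$.

**Case 2.** $\|w\|_2^2\ge8M^3$. Indices with $g_k=0$ have $w_k<2M$, so they contribute at most half of $\|w\|_2^2$. Hence

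$$\sum_kw_kr_k\ge\theta\|w\|_2^2/2=\eta\|w\|_2/4.$$

The vector $a/16-r/2$ has Euclidean norm at most $\eta/2$. Using (13), the Cauchy–Schwarz inequality, and $e^t\le1+t+t^2$ for $|t|\le1$, we obtain

$$\Psi'-\Psi\le\lambda\eta\|w\|_2\Big(-\frac{0.9}8+\frac{1.1}{16}+\frac{1.1\,\lambda\eta}4\Big)<0.\qquad∎$$

About $\sqrt M$ steps will be needed, so we cannot afford to write down each $\dot x$. The next lemma avoids this.

**Lemma 3.3.** *Start from an explicitly given state with $\Psi\le(2M)^3$. One can perform $U$ steps, with (10) holding before each of them, and output the final state in $(M+U\sqrt M)L^{O(1)}$ operations.*

**Proof.** Initially the records equal the state. Build a binary tree of height $B'=\lceil\log_2M\rceil$ whose leaves are the stages in order.

*Messages.* Let a vertex cover the stages $i,\dots,j$. A *message* at this vertex is a tuple $(\dot x_i,\dot x_j,\dot\tau,\theta)$. Here $\dot\tau$ and $\theta$ are arbitrary reals, and the end values $\dot x_i,\dot x_j$ must extend to a solution of the homogeneous equations linking $(k,k+1)$ for $i\le k<j$. Messages form a linear space.

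Among these extensions, exactly one minimizes the part $i\le k\le j$ of the sum in (11). Together with the formula for $\dot s_k$, it defines the increments $(\dot x_k,\dot s_k)_{i\le k\le j}$ *encoded* by the message. They depend linearly on the message. Its *size* is the square root of the corresponding part of the sum in (12), and is a seminorm.

By uniqueness of the minimizer, a message splits linearly into two messages at the children that encode the same increments. The squares of their sizes add up to the square of its size.

At each vertex we store the space of messages, the splitting map, and two quadratic forms in the message: the minimum value and the squared size. For a leaf these come directly from the record. For another vertex, minimize the sum of the children's value forms over the two inner end values, subject to the children's spaces and the equations linking them. This is linear algebra in dimension $L^{O(1)}$. At the root, minimizing also over the outer end values gives the message that encodes the step (11).

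*Updates.* Every vertex holds a pending message, initially zero. We maintain the following invariant: $(x_k,s_k)$ equals its record plus the increments encoded by the pending messages on the path from the root to leaf $k$. To *push* a vertex is to split its pending message, add the parts to those of its children, and reset it to zero.

A step adds its message to the one pending at the root. Then, while some pending message has size greater than $\eta/(B'+1)$, we perform one of two *repairs*.

- If its vertex is not a leaf, push it.
- If it is leaf $k$, push all its ancestors from the top down. Add the increment now pending at the leaf to the record, and reset the message to zero. Recompute $H_k$, $w_k$, $g_k$, $\|w\|_2$ and the stored data on the path to the root.

In the second case the new record is the current $(x_k,s_k)$. Data change only at vertices whose pending message is zero, so the invariant is preserved. When no repair is due, (10) follows from the triangle inequality. Lemma 3.2 therefore applies to every step. Each repair costs $L^{O(1)}$ operations.

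*Number of repairs.* Give a vertex of depth $j$ the weight $(B'+1-j)2^{(B'-j)/2}\ge1$. Let $\Phi$ be the weighted sum of the sizes of all pending messages. A message of size $a$ splits into two whose sizes sum to at most $\sqrt2\,a$. Pushing it therefore lowers $\Phi$ by at least $2^{(B'-j)/2}a\ge a$.

Thus a repair of the first kind lowers $\Phi$ by more than $\eta/(B'+1)$. So does a repair of the second kind, since its effect on $\Phi$ is the same as deleting the leaf's message, pushing the ancestors, and deleting the leaf's message again.

By (12), a step raises $\Phi$ by at most $2\eta(B'+1)\sqrt{2M}$. As $\Phi$ starts at zero and is never negative, there are $O(U\sqrt M(B'+1)^2)$ repairs. Building the tree, and pushing all messages to the leaves at the end, costs $ML^{O(1)}$ operations. ∎

We can now state the algorithm. In Steps 2 and 3, $|\dot\tau|$ is taken as large as allowed without passing the target value of $\tau$, and the steps are carried out as in Lemma 3.3.

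**An Exchange and Path Following Algorithm**

**Step 0. Choosing the nodes.** Find $t_1,\dots,t_n$ by the procedure of Theorem 2.3.

**Step 1. Building the chain.** Construct problem (9) and the point $x^0$.

**Step 2. Centering.**

2.1 Put $f^0_k=-\nabla\phi_k(x_k^0)$. Start from the state $(x^0,-f^0,1)$ for the cost $f^0$.

2.2 Decrease $\tau$ to $\tau_0=1/(100R(\nu+R))$.

**Step 3. Optimizing.**

3.1 Replace $s$ by $s+\tau_0(f^0-\tilde c)$. This gives a state for the cost $\tilde c$.

3.2 Increase $\tau$ to $6M\nu/\varepsilon$.

**Step 4. Output.** Read $(\xi,y,z)$ from $x$. If $z>\varepsilon/2$, report that problem P is infeasible. Otherwise output $p_\xi$ and $y$.

**Theorem 3.4.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1$. Let $F^*$ be the optimal value of problem P, with $F^*=+\infty$ if it is infeasible. The algorithm is deterministic and stops after*

$$(n+m)\Big(d+\log\frac{2nm}{\Delta\varepsilon}\Big)^{O(1)}$$

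*operations, whatever the values of $W_1,\dots,W_m$. Moreover:*

*(a) If it reports infeasibility, then problem P is infeasible.*

*(b) Otherwise its output satisfies $|y|\le1$ and $F(p,y)\le F^*+\varepsilon$. For every $i$ and every $t\in I_i$, it violates (1) and (2) by at most $\varepsilon$.*

**Proof.** At the start of Step 2 we have $\Psi=M$. By Lemma 3.2, $\Psi\le(2M)^2$ throughout that step.

Since $C_k$ contains the unit ball about $x^0_k$, (F2) gives $\|f_k^0\|_2\le\nu$. By (F1), every local dual norm on $C_k$ is at most $R$ times the Euclidean norm. So Step 3.1 raises each $\gamma_k$ by at most $\tau_0R(\nu+R)=0.01$. It follows that $\Psi\le(2M)^3$ throughout Step 3.

The number of path following steps is

$$O\big(\eta^{-1}\sqrt{M\nu}\,\log(M\nu R/\varepsilon)\big)=\sqrt M\,L^{O(1)}.$$

By Lemma 3.3, they cost $ML^{O(1)}$ operations. Theorem 2.3 and Section 3.1 bound the remaining work. The coefficients of $p_\xi$ are obtained by fast interpolation.

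We next show that the final $x$ solves (9) within $\varepsilon/2$. Let $\hat x_k$ minimize $\phi_k-\langle s_k,\cdot\rangle$ over $\operatorname{int}C_k$, so that $\nabla\phi_k(\hat x_k)=s_k$. By (F3), the number $a=\|\hat x_k-x_k\|_{x_k}$ satisfies $a/(1+a)\le\gamma_k$, and so $a\le1$. For any feasible point $x'$ of (9), (F2) gives

$$\langle s_k,x'_k-x_k\rangle=\langle\nabla\phi_k(\hat x_k),x_k'-\hat x_k\rangle+\langle s_k,\hat x_k-x_k\rangle\le\nu+2\sqrt\nu\le3\nu .$$

Hence

$$\langle\tilde c,x-x'\rangle=\langle s,x'-x\rangle/\tau\le3M\nu/\tau=\varepsilon/2.$$

It remains to compare problems P and $\tilde{\mathrm P}$. By Lemma 3.1, replacing $p_\xi/W_i$ with $\pi_J$ changes each constraint by at most $d\delta$, and the objective by at most $\Theta\delta$. If $z\le\varepsilon/2$, the violation of the output is therefore at most $z+d\delta\le\varepsilon$.

Suppose that problem P is feasible. Its feasible set is compact, so it has an optimal solution, and $F^*\le\Theta$. That solution, with $z=d\delta$, is feasible for problem $\tilde{\mathrm P}$. Thus the computed point satisfies

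$$\tilde F(\xi,y)+\frac{8\Theta}\varepsilon z\le F^*+\Theta\delta+\frac\varepsilon4+\frac\varepsilon2. \tag{14}$$

As $z\ge0$, we get $F(p_\xi,y)\le F^*+2\Theta\delta+3\varepsilon/4\le F^*+\varepsilon$.

The rows of (7) that come from (2) give $|\pi_J|\le1+z$, and hence $\tilde F\ge-\Theta(1+z)$. With (14) this yields $(8\Theta/\varepsilon-\Theta)z\le3\Theta$. So $z\le3\varepsilon/7$, and infeasibility is not reported. This proves (a) and (b). ∎

We add two comments.

(a) The theorem extends to data that are well approximated by piecewise polynomials. Suppose that the true data are within $\delta_0\le1/(2d+1)$ of given data satisfying Assumption 1, uniformly for $A_i,E_i,b_i$ and in mean absolute value for $c_i$. Raise the approximate $b_i$ by $(2d+1)\delta_0$, and halve the rows of (1) to restore Assumption 1. Every feasible point of the true problem remains feasible. The output therefore has violation and objective error $O(\varepsilon+md\,\delta_0)$ for the true problem.

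(b) The bound counts exact real operations. We have not analyzed rounding errors or tried to reduce the power of $L$, and we make no claim about speed at the sizes tested in [18].

## 4. Examples

We apply Theorem 3.4 to four standard problems. The last two include all three test problems of [18].

**Example 1. Weighted uniform approximation.** Let $T$ satisfy Assumption 2, and put

$$\|g\|=\max_i\max_{t\in I_i}|g(t)|/W_i .$$

Let $f$ be a polynomial of degree at most $d$ on each $I_i$, with $\|f\|\le1$. Let $E_n(f)$ be the least value of $\|f-p\|$ over polynomials of degree less than $n$.

A best approximation has $\|p\|\le2$ and $E_n(f)\le1$. So we minimize $y$ subject to $\pm(p-f)/(2W_i)\le y/2$ on $I_i$, with bounds $2W_i$. Theorem 3.4, with accuracy $\varepsilon/3$, gives

$$\|f-p\|\le E_n(f)+\varepsilon$$

in $(n+m)L^{O(1)}$ operations.

If $T$ consists of $m$ distinct points, the error can be made relative. Let $p_0$ interpolate $f$ at the nodes of Theorem 2.3. Stability gives $\|f-p_0\|\le(1+n\Lambda)E_n(f)$, and the residual $f-p_0$ is computed on $T$ by [5]. If it is not zero, normalize it and approximate it with accuracy $\varepsilon/(1+n\Lambda)$. Scaling back and adding $p_0$ gives

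$$\|f-p\|\le(1+\varepsilon)E_n(f)$$

in $m\,(\log(2m/(\Delta\varepsilon))+1)^{O(1)}$ operations. This holds for all values, all positive weights and all $n\le m$.

**Example 2. Minimax filters.** The design problem of Parks and McClellan [24] asks for a cosine series with $n$ terms that minimizes the largest weighted deviation from prescribed values on $m$ bands in $[0,\pi]$. Let the value and the positive weight be constant on each band, with their product at most $1$ in absolute value. Let distinct band edges be at least $\Delta\le1$ apart.

The substitution $t=\sin^2(\vartheta/2)$ turns this into Example 1, with endpoints at least $(\Delta/\pi)^2$ apart. A filter whose deviation is within $\varepsilon$ of the optimum is therefore found in $(n+m)L^{O(1)}$ operations. The guarantee holds on the full bands, and no bound on the response in the transition bands is needed.

**Example 3. One-sided $L_1$ approximation.** Let the $I_i$ partition $[0,1]$. Let $f$ be a polynomial of degree at most $d$ on each of them, with $|f|\le1$. We minimize $\int_0^1(p-f)$ subject to $p\ge f$.

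An optimal $p$ has $p+1\ge0$ and $\int_0^1(p+1)\le2$. Markov's inequality implies $\max|g|\le4n^2\int_0^1|g|$ for polynomials $g$ of degree less than $n$. So we may take $W_i=9n^2$ and $c_i=|I_i|$.

Solve problem P with accuracy $\varepsilon/(18n^2)$, and add $\varepsilon/2$ to the output. The result satisfies $p\ge f$ exactly on $[0,1]$ and is within $\varepsilon$ of the optimal value. The cost is $(n+m)L^{O(1)}$.

For the tangent problem of [18], take for $f$ a Taylor polynomial of $\frac12\tan t$ of degree $O(\log(2/\varepsilon))$, raised by its error bound. The cost becomes $n\,(\log(4n/\varepsilon))^{O(1)}$.

**Example 4. One-sided approximation by sine and cosine series.** The other two problems of [18] minimize $\int_0^\pi S$ subject to

$$S(\vartheta)\ge b(\vartheta)=-\sqrt{\vartheta(\pi-\vartheta)}\quad\text{for }\vartheta\in[0,\pi],$$

where $S$ is a sine or cosine series with $n$ terms. With $t=\sin^2(\vartheta/2)$ we have $S=\chi\,p(t)$ and $\deg p<n$, where $\chi=\sin\vartheta$ or $\chi=1$, respectively.

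Since $S=0$ is feasible and $b\ge-\pi/2$, an optimal $S$ has $L_1$ norm at most $\pi^2$. Its coefficients are at most $2\pi$ in absolute value, so $|p|\le W:=7n^2$.

Cut $[0,1]$ at the points $2^{-k}$ and $1-2^{-k}$ for $1\le k\le k_0$. Let $I$ be one of the resulting intervals, other than the two at the ends. As functions of $t$, the data $b$, $\chi$ and $|I|\chi\,d\vartheta/dt$ are analytic and bounded by an absolute constant on the disc of radius $|I|$ about the midpoint of $I$. Their Taylor polynomials of degree $k_0$ therefore have error $O(2^{-k_0})$ on $I$.

On the two end intervals, $b$, $\sin\vartheta$ and $\int\chi\,d\vartheta$ are $O(2^{-k_0/4})$, and the corresponding data may be replaced by zero. After scaling by a constant, comment (a) applies with $k_0=O(\log(4n/\varepsilon_1))$. For any $\varepsilon_1\in(0,1]$, it gives a series with $S\ge b-\varepsilon_1$, $|p|\le2W$, and objective error at most $\varepsilon_1$.

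A cosine series is made feasible by adding $\varepsilon_1$. For a sine series, note that $|S|\le2W\sin\vartheta$ and $|b|\ge\sqrt{\sin\vartheta}$. Thus $S\ge b$ where $\sin\vartheta\le1/(4W^2)$. Elsewhere $|b|\ge1/(2W)$, so $S\ge(1+2W\varepsilon_1)b$. Hence $S/(1+2W\varepsilon_1)$ is feasible.

Taking $\varepsilon_1$ to be a small constant multiple of $\varepsilon/W$, we obtain in both problems an exactly feasible series within $\varepsilon$ of the optimal value. The cost is $n\,(\log(4n/\varepsilon))^{O(1)}$ operations.

## 5. Summary

We have shown that pointwise constrained linear programs over univariate polynomials, with piecewise polynomial data and prescribed bounds, can be solved in a number of real operations nearly linear in the degree plus the number of intervals. The accuracy and the spacing of the endpoints enter only through logarithms, and the weights do not enter at all. The key step is an exchange procedure that finds well conditioned interpolation points for any such index set and weights. In the resulting basis the problem reduces to a chain of small convex constraints. The bit complexity of the method and its practical implementation remain open.
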